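# Constant Step Size SGD on Reused Data: Asymptotic Normality and Its Exact Breakdown Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The average of constant step size SGD is asymptotically normal for dissipative objectives that are neither convex nor smooth, provided that every step uses a new sample. We determine how long this remains true when $n$ samples are reused. Under random reshuffling, normality holds for two epochs and can fail for three. Under sampling with replacement, it is guaranteed for $N$ steps if and only if $Ne^{-N/n}\to\infty$. Both thresholds mark the time at which the samples read exactly once run out. The positive results require no continuity of the gradient, and a single one-dimensional problem with a quadratic objective gives both negative results. Below the threshold, sampling with replacement attains the information bound for the stationary mean. For noise with Gaussian tails, this bound is polynomial in the inverse step size, whereas the one-pass variance can be exponential.

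## 1 Introduction

Uncertainty quantification for non-convex learning has to account for the training algorithm. With a constant step size and a new sample at every step, stochastic gradient descent (SGD) is a Markov chain [DDB20]. Yu, Balasubramanian, Volgushev and Erdogdu [YBVE20] showed that linear growth, dissipativity and a density component in the noise make this chain ergodic, and give a central limit theorem (CLT) for its averages. Their theorem needs no smoothness, so two runs that differ in one sample may separate and never meet again.

In practice, samples are reused. Let $f(\theta)=\mathbb E F(\theta,Z)$ on $\mathbb R^d$, with $Z\sim P$, and let $Z_1,\dots,Z_n$ be i.i.d. from $P$. Starting from a fixed $\theta_0$, consider

$$\theta_t=\theta_{t-1}-\eta\nabla F(\theta_{t-1},Z_{i_t}),\qquad 1\le t\le N,\tag{1.1}$$

where the indices are independent of the data. Under *reshuffling*, they run through $K=N/n$ independent uniform permutations. Under *sampling with replacement*, they are i.i.d. uniform.

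Once a sample is reused, the iterates cease to be a Markov chain. Conditioning on the data does not recover the argument of [YBVE20], because the noise then has no density. Stability arguments are unavailable as well. This raises the question that we study: *how much data reuse does the ergodicity of the one-pass chain allow?*

The answer depends on the *singletons*, the samples that have been read exactly once. Our contributions are as follows.

- Theorem 2.1 gives a CLT with explicit variance for two reshuffled epochs, and for $N$ steps with replacement whenever $Ne^{-N/n}\to\infty$. The latter range extends to $n\log n+n\log\log n-\omega(n)$.
- Theorem 3.1 shows that neither range can be enlarged. For one fixed problem with $f(\theta)=\theta^2/2$, the gradient noise acquires a constant bias as soon as no singleton is left.
- Theorem 2.2 shows that, for noise with Gaussian tails, the variance reached by reuse is $O(\eta^{-2d})$ however many local minima there are. In a double well, the one-pass variance is at least of order $e^{1/(8\eta)}$.

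**More Related Works.** The CLTs of [DDB20, YBVE20, LLRW26] use a new sample at each step. The CLT of [EVV26] concerns a perturbed form of reshuffling, with the data set fixed and the number of epochs growing.

Multi-pass generalization is usually derived from stability [HRS16]. For non-smooth convex losses, [VKL25] show that SGD can overfit in its second epoch, or after $O(n\log n)$ steps with replacement. Their losses depend on $n$, have dimension proportional to $n$, and record the sample in the iterate. We also store information in the iterate, but have to do so in a fixed chain that forgets its past geometrically fast. Theorem 2.1 shows that such a chain cannot fail in the second epoch.

On the statistical side, [SW04] estimate stationary means of linear processes efficiently by permuting the innovations. Splitting a variance into input and simulation parts is classical [CH97]. Closest to us is the working paper [FG26]. According to its abstract, it derives efficiency bounds for stochastic recursions, shows that the plug-in estimator ($N=\infty$ here) can be inconsistent, and repairs this through stronger conditions. We therefore do not claim the efficiency bound or the possibility of eventual inconsistency. To our knowledge, the CLT without regularity, the exact thresholds and the polynomial bound are new.

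**Notation.** We write $\mu(g)=\int g\,d\mu$, and $\|\cdot\|$ for the Euclidean norm. A *word* is a finite sequence of indices. For an index set $J$, $Z_{J^c}$ collects the samples outside $J$. The fractional part of $x$ is $\{x\}$. The constants $c,C>0$ may change from line to line and never depend on $n$.

## 2 Central Limit Theorem for SGD with Data Reuse

The data take values in a standard Borel space, and $\nabla F$ is jointly measurable. Where $F(\cdot,z)$ is not differentiable, $\nabla F$ denotes the vector used by the algorithm. Put $\nabla f(\theta)=\mathbb E\nabla F(\theta,Z)$ and $\xi=\nabla F-\nabla f$.

**Assumption 2.1 (Linear growth).** For all $\theta,z$, we have $\|\nabla F(\theta,z)\|\le L\|\theta\|+M(z)$, where $\mathbb EM(Z)^2<\infty$.

**Assumption 2.2 (Dissipativity).** For some $\alpha>0$ and all $\theta,z$, we have $\langle\theta,\nabla F(\theta,z)\rangle\ge\alpha\|\theta\|^2-M(z)^2$.

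These strengthen the conditions of [YBVE20] by imposing them on each sample loss, as is done for dissipativity in [RRT17]. The reason is that a reused sample is evaluated at a point that depends on it, where bounds on expectations at fixed $\theta$ give no control.

**Assumption 2.3 (Noise).** The law of $\xi(\theta,Z)$ has a component with Lebesgue density $p_\theta$, and $p_\theta(y)$ is bounded away from zero on bounded sets of $(\theta,y)$.

Let $\eta<\alpha/L^2$ and $T(\theta,z)=\theta-\eta\nabla F(\theta,z)$. The one-pass kernel $Qg(\theta)=\mathbb Eg(T(\theta,Z))$ is geometrically ergodic, with stationary law $\pi_\eta$. For a measurable test function with $|\phi(\theta)|\le L_\phi(1+\|\theta\|)$, let $h=\phi-\pi_\eta(\phi)$ and $\hat h=\sum_{k\ge0}Q^kh$. Define

$$D(\theta,z)=\hat h(T(\theta,z))-Q\hat h(\theta),\qquad \psi(z)=\int D(\theta,z)\,\pi_\eta(d\theta),$$

$$\sigma^2=(\pi_\eta\otimes P)(D^2),\qquad \tau^2=P(\psi^2)\le\sigma^2 .$$

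Here $\sigma^2=2\pi_\eta(h\hat h)-\pi_\eta(h^2)$ is the one-pass variance of [YBVE20]. Finally, let $S_N=\sum_{t=0}^{N-1}h(\theta_t)$.

**Theorem 2.1 (CLT).** *Let Assumptions 2.1–2.3 hold, fix $\eta<\alpha/L^2$, and let $n\to\infty$.*

*(a) Under reshuffling with $K\in\{1,2\}$ epochs,*
$$\sqrt n\,\frac{S_N}{N}\xrightarrow{d}\mathcal N\Big(0,\ \tau^2+\frac{\sigma^2-\tau^2}{K}\Big).$$

*(b) Under sampling with replacement, if $N/n\to K\in(0,\infty]$ and $Ne^{-N/n}\to\infty$, then*
$$\sqrt n\,\frac{S_N}{N}\xrightarrow{d}\mathcal N\Big(0,\ \tau^2+\frac{\sigma^2}{K}\Big).$$
*If $K=\infty$, then also $S_N/N=\frac1n\sum_{i=1}^n\psi(Z_i)+o_P(n^{-1/2})$.*

The proof uses the fact that a singleton can be resampled without changing the sample used at any other step. It therefore gives the chain a chance to forget its past, even conditionally on all the other data.

The variance $\tau^2$ is the information bound for $\pi_\eta(\phi)$, as in [SW04, FG26]. Indeed, replace $P$ by $(1+ug)P$, with $g$ bounded and centered, and call the new stationary law $\pi_{\eta,u}$. Since $h=\hat h-Q\hat h$,
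$$\pi_{\eta,u}(\phi)-\pi_\eta(\phi)=u\,(\pi_{\eta,u}\otimes P)(Dg).$$
Applying the same identity to the test function $\theta\mapsto P(D(\theta,\cdot)g)$ shows that the right side is $uP(\psi g)+O(u^2)$. Thus $\psi$ is the efficient influence function [vdV98, §25.3], and the case $K=\infty$ is efficient. The next result bounds its variance.

**Theorem 2.2 (Size of the information bound).** *Let Assumptions 2.1–2.3 hold. Suppose that, for every $\theta$, $\xi(\theta,Z)$ has a density bounded by $c_1e^{-c_2\|y\|^2}$, with fixed $c_1,c_2>0$. Then $\tau^2\le C\eta^{-2d}$ for all small $\eta$, with $C$ independent of $\eta$.*

## 3 Bias of SGD after the Last Singleton

We now show that the guarantee ends when the singletons run out. Write $\bar\theta_N=N^{-1}\sum_{t<N}\theta_t$ for the Polyak–Ruppert average.

**Theorem 3.1 (Breakdown).** *For every $\eta\in(0,1/2)$ there are $F$, $P$ and $\theta_0$ in dimension one, independent of $n$, that satisfy Assumptions 2.1–2.3 with $L=1$ and $\alpha=1/2$, and have the following properties. The objective is $f(\theta)=\theta^2/2$, and $\pi_\eta$ has mean zero. Each $F(\cdot,z)$ is locally Lipschitz, and almost surely every step of (1.1) uses a true derivative. Moreover:*

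*(a) Under reshuffling with $K\ge3$ epochs, $\bar\theta_N\ge1-2/K-o_P(1)$.*

*(b) Under sampling with replacement, if $N\ge n$ and $Ne^{-N/n}=O(1)$, then*
$$\liminf_{n}\ \mathbb P\Big(\bar\theta_N\ge\frac1{2\log n}\Big)>0.$$
*If $N\ge(1+\epsilon)n\log n$, then $\bar\theta_N\ge\epsilon/(1+\epsilon)-o_P(1)$.*

The proof of (b) also applies along subsequences. Together with Theorem 2.1, this gives an exact criterion.

**Corollary 3.1.** *Let $N\ge n$ and $N/n\to K\in[1,\infty]$, with $K$ a fixed integer under reshuffling. The sequence $\sqrt n\,S_N/N$ is asymptotically normal for every model and test function of Section 2 if and only if $K\le2$ under reshuffling, or $Ne^{-N/n}\to\infty$ under sampling with replacement. Otherwise, it need not even be tight.*

In the construction, a new sample makes the low-order digits of the iterate exactly uniform. Once every sample read has been read at least twice, the digits are slightly non-uniform. The loss detects this and shifts the gradient.

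## 4 Examples

### 4.1 Regularized regression with a truncated loss

Let $Y=\langle X,\theta_{\rm true}\rangle+\varepsilon$, with $X$ standard Gaussian and $\varepsilon$ an independent Student-$t$ variable. Consider the non-convex and non-smooth loss
$$F(\theta,(X,Y))=\min\{|Y-\langle X,\theta\rangle|,1\}+\tfrac\nu2\|\theta\|^2 .$$
Assumptions 2.1 and 2.2 hold with $L=\nu$, $\alpha=\nu/2$ and $M$ a multiple of $\|X\|$. When the residual lies in $(-1,0)$, the gradient equals $X+\nu\theta$. Given $X=x$, this event has a probability that is positive and continuous in $(\theta,x)$. Hence Assumption 2.3 holds, and Theorem 2.1 applies.

### 4.2 A double well

Let $F(\theta,z)=\frac12(|\theta|-1)^2+z\theta$ with $Z\sim\mathcal N(0,1)$, and let $\phi(\theta)=\theta$. For small $\eta$,
$$\tau^2\le C\eta^{-2},\qquad\sigma^2\ge\tfrac1{128}e^{1/(8\eta)}.$$

The first bound is Theorem 2.2. For the second, the map $\theta\mapsto(1-\eta)\theta+\eta\operatorname{sign}\theta$ is odd and increasing, so $Q^k\phi$ is odd and non-decreasing.

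Compare the one-pass chain with $x_k=(1-\eta)x_{k-1}+\eta-\eta Z_k$, both started at $1/2$. They differ by at most $2$, and they agree until $x_k\le0$. Each $x_k$ is Gaussian with mean at least $1/2$ and variance at most $\eta$. Therefore $Q^k\phi(1/2)\ge\frac12-2ke^{-1/(8\eta)}$.

The process $|\theta_k|$ dominates a copy of this linear recursion, so $\pi_\eta(|\theta|\ge1/2)\ge1/2$. Thus the autocovariances $\pi_\eta(\phi\,Q^k\phi)$ are all non-negative, and they are at least $1/16$ for $k\le e^{1/(8\eta)}/8$. Summing them proves the claim.

Almost all of the one-pass variance in this example is therefore removed by reuse.

## 5 Discussions

Ergodicity of the one-pass chain covers two reshuffled epochs, and about $\log n$ epochs with replacement. Reshuffling reaches its limit sooner because it reads all samples equally often.

**Scope of the results.**

- The thresholds are worst-case statements over the class. The loss in Theorem 3.1 depends on $\eta$, has a discontinuous gradient, and relies on exact arithmetic.
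- The limits are taken at fixed $\eta$, with no rate. In Section 4.2, the term $\sigma^2/K$ becomes negligible only when $K$ is exponentially large in $1/\eta$.
- We do not know whether the exponent in Theorem 2.2 is optimal.

## A Proofs for Sections 2 and 3

### A.1 Preliminaries and Additional Notation

Write $\pi=\pi_\eta$ and $W(\theta)=1+\|\theta\|$. Expanding $\|T\|^2$ with Assumptions 2.1 and 2.2 gives $W(T(\theta,z))\le\lambda W(\theta)+B(z)$, where
$$\lambda^2=1-2\eta\alpha+2\eta^2L^2<1,\qquad B=1+\sqrt{2\eta+2\eta^2}\,M.$$
Hence, for every word,
$$W(\theta_t)\le W(\theta_0)+\sum_{s\le t}\lambda^{t-s}B(Z_{i_s}).\tag{A.1}$$

By Assumption 2.3, for each $R$ there is $\zeta_R>0$ such that $Q(\theta,\cdot)$ dominates $\zeta_R$ times the uniform law on the unit ball whenever $W(\theta)\le R$. Harris' theorem [HM11] gives $\rho<1$ such that
$$|Q^kg-\pi(g)|\le C\rho^kW\quad\text{whenever }|g|\le W.\tag{A.2}$$
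By (A.1), $\pi(W^2)<\infty$.

Put $\Gamma(\theta,z)=D(\theta,z)-\psi(z)$. It has mean zero in each variable separately, and $(\pi\otimes P)(\Gamma^2)=\sigma^2-\tau^2$. By (A.2), $|D|+|\Gamma|\le C(W(\theta)+B(z))$. Since uniform integrability is preserved by convex combinations, (A.1) implies the following fact.

**(UI)** Conditionally on the word, $W(\theta_t)^2$, $D(\theta_t,Z_i)^2$ and $\Gamma(\theta_t,Z_i)^2$ are uniformly integrable over all words and all $n,t,i$.

Given the past, $i_t$ is uniform on a set $\mathcal R_t$ of deterministic size $k_t$. With replacement, this set contains all indices. Under reshuffling, it contains those not yet read in the current epoch. Define
$$\bar\Gamma_t=\frac1{k_t}\sum_{i\in\mathcal R_t}\Gamma(\theta_{t-1},Z_i),\qquad\bar\psi=\frac1n\sum_{i=1}^n\psi(Z_i).$$
A *singleton of $(a,t]$* is an index that occurs exactly once among $i_{a+1},\dots,i_t$.

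### A.2 Proof of Theorem 2.1

We begin with three lemmas.

**Lemma A.1 (Coupling).** *Fix a word of length $N$, times $0\le a<b\le N$, and a set $J$ of $r\ge1$ singletons of $(0,N]$ that are read during $(a,b]$. There are two i.i.d. samples $Z,Z'$, equal outside $J$, with the following property. Let $\theta$ be the run on $Z$, and let $\theta'$ be the run on $Z'$ started from $\theta_0$ at time $a$. Then $\theta_t=\theta'_t$ for all $t\in[b,N]$, except on an event of probability $\varepsilon$, where:*

*(i) $\varepsilon\le\varepsilon_r$, for constants independent of the word with $\varepsilon_1<1$ and $\varepsilon_r\to0$;*

*(ii) $\varepsilon\le C_p(\kappa/r)^p$ for every $p\ge1$, if no index occurs more than $\kappa$ times.*

*Proof.* Fix $R$. Draw $Z_{J^c}$ first, and then draw the pairs $(Z_j,Z_j')$, $j\in J$, in reading order. Given everything drawn before, each member of a pair will have law $P$, so both samples are i.i.d.

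If the two current states agree, take $Z_j=Z'_j$. If they differ and both lie in $\{W\le R\}$, couple the next states so that they agree with probability at least $\zeta_R$, and draw each sample from its conditional law given its next state. Otherwise, draw independently. The indices in $J$ are not read again, so the runs stay together once they meet. Therefore
$$\varepsilon\le(1-\zeta_R)^{r/2}+\mathbb P(\mathcal E)+\mathbb P(\mathcal E').$$
Here $\mathcal E$ is the event that $W(\theta_{u-1})>R$ for more than $r/4$ of the reading times $u$ of $J$, and $\mathcal E'$ is the same event for $\theta'$.

By (A.1) and Markov's inequality, both probabilities are at most $C/R$. Letting $R$ grow slowly with $r$ gives $\varepsilon_r\to0$. For $r=1$ and large $R$, both states lie in $\{W\le R\}$ with probability at least $1/2$, so $\varepsilon_1\le1-\zeta_R/2$.

For (ii), use (A.1) and the subadditivity of $x^{1/p}$ to get
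$$\frac1r\sum_uW(\theta_{u-1})^{1/p}\le W(\theta_0)+\sum_ic_iB(Z_i)^{1/p},$$
with deterministic $c_i\ge0$ such that $\sum c_i\le C_p$ and $\max c_i\le C_p\kappa/r$. The right side has bounded mean. By the Marcinkiewicz–Zygmund inequality, its central moment of order $2p$ is at most $C_p(\sum c_i^2)^p\le C_p(\kappa/r)^p$. On $\mathcal E$, the left side exceeds $R^{1/p}/4$. Choose $R$ large, depending on $p$, and apply Markov's inequality. The same argument bounds $\mathbb P(\mathcal E')$. ∎

In the next two lemmas, we assume that $N\ge cn$, and that $N\le2n$ under reshuffling or $N\le\frac45n\log n$ with replacement. Put $\ell=\lfloor n^{1/8}\rfloor$. For a fixed $m\ge1$, call $t$ *admissible* if $\ell\le t\le N-m$ and $k_{t+1}\ge n^{1/3}$.

**Lemma A.2 (Decoupling).** *Uniformly over admissible $t$, the following holds outside a set of words of probability $O(n^{-3/4})$. There is a set $J$ of at most $2\ell$ indices such that $i_{t+1},\dots,i_{t+m}$ are distinct and lie outside $J$. Given the word, the law of $(\theta_t,Z_{J^c})$ is within $O(n^{-2})$ of $\pi\otimes P^{\otimes J^c}$ in total variation.*

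*Proof.* **Step 1: counting singletons.** Except with probability $O(n^{-3/4})$, the indices $i_{t-\ell+1},\dots,i_{t+m}$ are distinct and no index occurs more than $\log^2n$ times. Let $r=\lfloor\ell/10\rfloor$. We choose $a\le t-\ell$ such that, except with probability $O(e^{-n^c})$:

1. either $a=0$, or at least $r+m$ singletons of $(0,t]$ are read during $(a,t]$;
2. at least $r$ singletons of $(a,t]$ are read during $(t-\ell,t]$.

With replacement, take $a=\max(t-n,0)$. Consider $u$ draws followed by $v$ draws. The index counts in the two stretches are independent Poisson variables conditioned on their two totals, an event of probability at least $c/(u+v)$. In the Poisson model, the number of singletons of the whole sequence that are read in the second stretch is binomial, with mean $ve^{-(u+v)/n}$. This mean is at least $n^{1/5}$ for claim 1, and at least $\ell/e$ for claim 2. Chernoff's bound gives both claims.

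Under reshuffling, take $a=0$ if $t\le n$, in which case the claims are immediate. If $t>n$, take $a=\lfloor n/2\rfloor$. The singletons of $(0,t]$ form the set $\mathcal R_{t+1}$, which is uniform, independent of the first epoch, and of size at least $n^{1/3}$. By Hoeffding's inequality without replacement, at least $45\%$ of them are read after time $a$, with the required probability. This gives claim 1.

If $t-n\le\ell/4$, at least $\ell/2$ of the last $\ell$ reads are singletons of $(a,t]$. Otherwise, the last $\lceil\ell/4\rceil$ reads lie in the second epoch. By the same inequality, at least $45\%$ of them were first read by time $a$, and these are singletons of $(a,t]$. This gives claim 2.

**Step 2: two restarts.** Let $J_1$ consist of $r$ singletons from claim 1 that avoid $i_{t+1},\dots,i_{t+m}$, with $J_1=\emptyset$ if $a=0$. Put $J=J_1\cup\{i_{t-\ell+1},\dots,i_t\}$.

Apply Lemma A.1(ii) to the word on $(0,t]$ to restart the run at time $a$. Then apply it to the word on $(a,t]$, using claim 2, to restart at time $t-\ell$. Neither coupling changes $Z_{J^c}$, and $p=17$ makes both errors $O(n^{-2})$. The last run ends with law $Q^\ell(\theta_0,\cdot)$ and is independent of $Z_{J^c}$. Now use (A.2). ∎

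**Lemma A.3.** *The following hold:*

*(i) $\mathbb E|\sum_{t\le N}\bar\Gamma_t|=o(N/\sqrt n)$;*

*(ii) $\sum_{t\le N}\mathbb E\bar\Gamma_t^2=o(N)$;*

*(iii) $N^{-1}\sum_{t\le N}g(\theta_{t-1},Z_{i_t})\to(\pi\otimes P)(g)$ in $L^1$, for $g=D^2$ and $g=\Gamma^2$.*

*Proof.* Fix $m$, an admissible $t$, and a word as in Lemma A.2. Put $k=k_{t+1}$ and $I=\mathcal R_{t+1}\setminus(J\cup\{i_{t+1},\dots,i_{t+m}\})$, and define
$$X=\frac1m\sum_{j=1}^m\bar\Gamma_{t+j},\qquad X^*=\frac1k\sum_{i\in I}\frac1m\sum_{j=0}^{m-1}\Gamma(\theta_{t+j},Z_i).$$
Since $I\subset\mathcal R_{t+j}\subset\mathcal R_{t+1}$ for $1\le j\le m$, (UI) gives $\mathbb E|X-X^*|\le C(\ell+m)/k$.

The variable $X^*$ is a function of $(\theta_t,Z_{J^c})$. Under the product law of Lemma A.2, $\theta_t,\dots,\theta_{t+m}$ is a stationary chain independent of $(Z_i)_{i\in I}$. Given this chain, the summands indexed by $i$ are independent and centered. By (A.2), each has second moment at most $C/m$. Thus $X^*$ has second moment at most $C/(mk)$ under the product law.

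The second moment of $X^*$ is bounded under both laws. By Cauchy–Schwarz, changing the law therefore changes $\mathbb E|X^*|$ by $O(n^{-1})$. The excluded words contribute $O(n^{-3/4})$. As $n^{1/3}\le k\le n$, we obtain, unconditionally,
$$\mathbb E|X|\le\big(Cm^{-1/2}+o(1)\big)k^{-1/2},\tag{A.3}$$
with $C$ independent of $m$.

Divide time into blocks of length $m$. Only $O(n^{1/3})$ steps lie in non-admissible blocks, and $\sum_tk_t^{-1/2}\le CN/\sqrt n$. Summing (A.3), and letting first $n$ and then $m$ tend to infinity, proves (i). The case $m=1$, together with (UI), proves (ii).

For (iii), the average over an admissible block is, under the product law, an ergodic average of length $m$. Its $L^1$ error tends to zero as $m\to\infty$. Lemma A.2 and (UI) transfer this bound to the true law, and we sum over blocks as before. ∎

*Proof of Theorem 2.1.* **Step 1: the range of Lemma A.3.** The Poisson equation $h=\hat h-Q\hat h$ gives
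$$S_N=\hat h(\theta_0)-\hat h(\theta_N)+\sum_{t=1}^ND(\theta_{t-1},Z_{i_t}).$$
Under reshuffling, set $Y_t=\Gamma(\theta_{t-1},Z_{i_t})-\bar\Gamma_t$, and note that $\sum_t\psi(Z_{i_t})=N\bar\psi$. With replacement, set $Y_t=D(\theta_{t-1},Z_{i_t})-\bar\Gamma_t-\bar\psi$. In both cases, $Y_t$ is a martingale difference for $\mathcal F_t=\sigma(Z_1,\dots,Z_n,i_1,\dots,i_t)$. Lemma A.3(i) yields
$$\sqrt n\,\frac{S_N}N=\sqrt n\,\bar\psi+\sqrt{\frac nN}\cdot\frac1{\sqrt N}\sum_{t\le N}Y_t+o_P(1).\tag{A.4}$$

By Lemma A.3(ii) and (iii), $N^{-1}\sum Y_t^2\to v$ in $L^1$, where $v=\sigma^2-\tau^2$ under reshuffling and $v=\sigma^2$ with replacement. By (UI), $\max_t|Y_t|/\sqrt N\to0$ in $L^2$. These two conditions imply $N^{-1/2}\sum Y_t\xrightarrow{d}\mathcal N(0,v)$ [McL74, Theorem 2.3].

Both conditions, and the martingale property, persist after conditioning on events in $\mathcal F_0$ whose probabilities stay bounded away from zero. Taking the events $\{\sqrt n\bar\psi\le x\}$ shows that the two terms in (A.4) are asymptotically independent. The theorem follows in this range.

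**Step 2: the remaining range.** By passing to subsequences, it remains to treat sampling with replacement with $N>\frac45n\log n$ and $Ne^{-N/n}\to\infty$. Then $N\le(1+o(1))n\log n$.

Let $a=\lfloor N/4\rfloor$ and $b=\lfloor N/2\rfloor$. Let $H$ count the singletons of $(0,N]$ that are read during $(a,b]$. We have
$$\mathbb EH=(b-a)(1-\tfrac1n)^{N-1}\to\infty,$$
$$\mathbb EH(H-1)\le(b-a)^2(1-\tfrac2n)^{N-2}\le(1+o(1))(\mathbb EH)^2.$$
Hence $H\to\infty$ in probability.

Apply Lemma A.1(i) with $\min(H,\lceil\log n\rceil)$ of these singletons, taking $Z'=Z$ if $H=0$. With probability tending to one, the two runs agree from time $b$ on. Also, $\mathbb E|\bar\psi-\bar\psi'|\le C\log n/n$, where $\bar\psi'$ is computed from $Z'$.

The sample $Z'$ is i.i.d. given the word, so $\theta'$ is itself a run with replacement. Step 1 applies to runs of lengths $b$, $b-a$ and $N-a$, and gives
$$S_b=b\bar\psi+o_P(N/\sqrt n),\qquad\sum_{t=b}^{N-1}h(\theta'_t)=(N-b)\bar\psi'+o_P(N/\sqrt n).\tag{A.5}$$
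Adding these proves $S_N/N=\bar\psi+o_P(n^{-1/2})$. ∎

### A.3 Proof of Theorem 2.2

In this section, constants do not depend on $\eta$. Let $s(\theta)=\|D(\theta,\cdot)\|_{L^2(P)}$. Then $\sigma^2=\pi(s^2)$, whereas Minkowski's inequality gives $\tau\le\pi(s)$. We show that each cube of side $\eta$ in a large box contributes $O(1)$ to $\pi(s)$. This parallels the perturbation bounds for finite chains in [OC93], which depend on the number of states and not on the mixing time.

Tile $\mathbb R^d$ by cubes of side $\eta$, and let $u_A$ be the uniform law on a cube $A$. Within any fixed bounded region, Assumption 2.3 gives $\zeta>0$ such that
$$Q(\theta,\cdot)\ge\zeta u_{A'}\quad(\theta\in A),\qquad\text{and hence}\qquad\pi\ge\zeta\,\pi(A)\,u_{A'},\tag{A.6}$$
whenever $A'$ equals or touches $A$.

**Step 1: reduction to a box.** For small $\eta$, we have $\|\theta-\eta\nabla f(\theta)\|^2\le(1-\alpha\eta)\|\theta\|^2+C\eta$. The centered noise satisfies $\mathbb Ee^{\langle v,\xi\rangle}\le e^{\beta\|v\|^2/2}$ for some $\beta$.

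Put $V=\|\theta\|^2$ and $\kappa=\alpha/(4\beta\eta)$. Writing $e^{\kappa\|x\|^2}=\mathbb Ee^{\sqrt{2\kappa}\langle G,x\rangle}$, with $G$ standard Gaussian, gives
$$\mathbb Ee^{\kappa\|y-\eta\xi\|^2}\le(1-\alpha\eta/2)^{-d/2}\exp\Big(\frac{\kappa\|y\|^2}{1-\alpha\eta/2}\Big).$$
Thus $Qe^{\kappa V}\le C(e^{\kappa V})^{1-\alpha\eta/2}$. Iterating from $\theta=0$ with Jensen's inequality gives $\pi(e^{\kappa V})\le e^{C/\eta}$. In particular, $\pi(V)\le C$ and $|h|\le CW$.

For $k\ge1/(\alpha\eta)$, we have $Q^kV\le V/2+C_0$. Take $k=\lceil C_1/\eta\rceil$ with $C_1$ large. Chaining (A.6) to a cube $A_0$ containing the origin gives $Q^k(\theta,\cdot)\ge\varepsilon u_{A_0}$ on $\{V\le8C_0\}$, with $\varepsilon=e^{-C/\eta}$. Under these two conditions, [HM11, Theorem 1.3] shows that $Q^k$ contracts the total variation distance with weight $1+\varepsilon V/(2C_0)$ by the factor $1-\varepsilon/12$. Summing the series for $\hat h$ gives
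$$|\hat h|+s\le e^{C/\eta}(1+V).\tag{A.7}$$

For $j=0,1,2$, let $\mathcal B_j$ be the union of the cubes that meet $[-R-j,R+j]^d$. By (A.7) and the exponential moment, we can fix $R$, independently of $\eta$, so that $\int_{\mathcal B_0^c}s\,d\pi\le1$.

**Step 2: a level set estimate.** We use a discrete form of Tanaka's formula. For any real $b$, stationarity and $Q\hat h=\hat h-h$ give
$$\pi\big(Q(\hat h-b)_+-(Q\hat h-b)_+\big)=\pi\big((\hat h-b)_+-(\hat h-h-b)_+\big)\le\pi(|h|).$$
The integrand on the left is non-negative, and $(Q\hat h-b)_+\le|h|$ on $\{\hat h\le b\}$. Consequently,
$$\int_{\{\hat h\le b\}}Q(\hat h-b)_+\,d\pi\le2\pi(|h|)\le C.$$

For a cube $A\subset\mathcal B_2$, let $b_A$ be a median of $\hat h$ under $u_A$. By (A.6), the set $A\cap\{\hat h\le b_A\}$ has $\pi$-measure at least $\zeta\pi(A)/2$. On this set, $Q(\hat h-b_A)_+\ge\zeta u_{A'}((\hat h-b_A)_+)$. Repeating the argument for $-\hat h$, we obtain
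$$u_{A'}(|\hat h-b_A|)\le C/\pi(A)$$
whenever $A'$ equals or touches $A$.

By (A.6), touching cubes have comparable $\pi$-measure. Hence, for cubes $A,A'\subset\mathcal B_2$ that are $j$ steps apart,
$$\frac1{\pi(A')}+|b_{A'}-b_A|+u_{A'}(|\hat h-b_A|)\le\frac{C^{j+1}}{\pi(A)}.\tag{A.8}$$

**Step 3: pointwise bounds.** Let $\theta\in A\subset\mathcal B_1$. On a cube $A'$ that is $j$ steps away, $Q(\theta,\cdot)\le Ce^{-cj^2}u_{A'}$. Leaving $\mathcal B_2$ has probability at most $Ce^{-c/\eta^2}$, so by (A.7) it contributes $O(1)$ to $Q|\hat h-b_A|(\theta)$. Summing (A.8) over cubes gives
$$|\hat h(\theta)-b_A|\le|h(\theta)|+Q|\hat h-b_A|(\theta)\le C/\pi(A).$$

Now let $\theta\in A\subset\mathcal B_0$. The last bound and (A.8) give $|\hat h-b_A|\le C^{j+1}/\pi(A)$ on every cube of $\mathcal B_1$ that is $j$ steps from $A$. The same summation yields $s(\theta)^2\le Q(\hat h-b_A)^2(\theta)\le C/\pi(A)^2$. Thus $\int_As\,d\pi\le C$. Since $\mathcal B_0$ contains $O(\eta^{-d})$ cubes, $\tau\le C\eta^{-d}$. ∎

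### A.4 Proof of Theorem 3.1

Let $q\ge3$. Call a law $\mu$ on the maps $\omega$ of $\{0,\dots,q-1\}$ into itself *balanced* if it has rational weights and $\omega(j)$ is uniform for each $j$. For a word $w=(i_1,\dots,i_t)$ and i.i.d. maps $\omega_i\sim\mu$, put
$$p_w(\mu)=\mathbb P\big(\omega_{i_t}\circ\dots\circ\omega_{i_1}(1)=q-1\big).$$
The next lemma is an elementary analogue, for arbitrary maps, of the theorem that non-primitive words in random permutations are not uniformly distributed [PP15].

**Lemma A.4.** *If a non-empty word $w$ has no singleton, then $p_w(\mu)\ne1/q$ for some $q$ and some balanced $\mu$.*

*Proof.* Take $q=t+2$, and identify a map with its vector of values. For each index $i$ in $w$, define the signed measure $\nu_i=\bigotimes_{s=0}^{q-1}\nu_{i,s}$. Here $\nu_{i,s}=\delta_{s+1}-\delta_0$ if $1\le s\le t$ and $i_s=i$, and $\nu_{i,s}=\delta_0$ otherwise.

At least two factors have total mass zero, so every one-coordinate marginal of $\nu_i$ vanishes. Hence $\mu_\epsilon=\mathrm{Unif}+\sum_i\epsilon_i\nu_i$ is balanced for all small rational $\epsilon$.

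The function $p_w(\mu_\epsilon)$ is a polynomial in $\epsilon$. Its coefficient of $\prod_i\epsilon_i$ is a sum over the bijective assignments of the measures $\nu_i$ to the maps. Under these measures, a map fixes $0$ and sends each $s$ to $s+1$ or to $0$. Reaching $t+1$ from $1$ therefore requires $\omega_{i_s}(s)=s+1$ for every $s\le t$. This forces the identity assignment, which contributes $1$. So the polynomial is not constant. ∎

**Step 1: a random map of the unit interval.** List the balanced laws as $(q_l,\mu_l)_{l\ge1}$, each infinitely often, with $q_l\le l+2$. Expand $y\in[0,1)$ in the following mixed radix. Block $l$ has $8^l$ positions. Each position consists of a *working digit* in base $q_l$, followed by a *spacer* in base $16^l$.

The random map $\Lambda$ applies an independent $\mu_l$-distributed map to each working digit of block $l$. It replaces each spacer by an independent uniform digit that does not depend on $y$. Thus $\Lambda(y)$ is uniform for every $y$.

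Call a spacer *extreme* if it equals $0$ or $16^l-1$. By Borel–Cantelli, we may discard the null set of $\Lambda$ that write infinitely many extreme spacers. Then $\Lambda(y)$ always lies in $(0,1)$ and has a unique expansion.

For a run $I$ of consecutive positions in block $l$, let $\Delta_I(y)$ be the number of working digits in $I$ equal to $q_l-1$, minus $|I|/q_l$. Define
$$O=\bigcup_l\{|\Delta_{\text{block }l}|>4^l\},\qquad O_l^*=\{|\Delta_I|>4^l/2\text{ for some run }I\text{ in block }l\}.$$
By Hoeffding's inequality, their Lebesgue measures satisfy
$$|O|\le\sum_l2e^{-2^{l+1}}<\tfrac14,\qquad|O_l^*|\le2\cdot64^l\,e^{-2^{l-1}}.\tag{A.9}$$

**Step 2: the loss.** A sample is $z=(\gamma,\Lambda)$, where $\gamma\sim\mathcal N(0,1)$ is independent of $\Lambda$. For $x=\theta/\eta$, set
$$U=\Lambda(\{x\}),\qquad v=(1-\eta)x+\gamma-\tfrac12-2|O|,\qquad x^+=U+\lceil v-U\rceil+2\cdot\mathbf 1_O(U).$$
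Define $\xi(\theta,z)=(1-\eta)x-x^+$, and let
$$F(\theta,z)=\tfrac12\theta^2+\int_0^\theta\xi(u,z)\,du,\qquad\nabla F=\theta+\xi.$$
An SGD step sends $x$ to $x^+$, whose fractional part is $U$. Moreover,
$$-\xi=\gamma+\big(\{U-v\}-\tfrac12\big)+2\big(\mathbf 1_O(U)-|O|\big)\ \ge\ \gamma-1+2\cdot\mathbf 1_O(U).\tag{A.10}$$

For fixed $\theta$, $U$ is uniform and independent of $\gamma$, so $\xi$ is centered. Hence $f=\theta^2/2$, and $\pi$ has mean zero. Assumptions 2.1 and 2.2 hold with $M=|\gamma|+3$.

The density of $x^+$ at $y$ is $\mathbb P(y'-1<v\le y')$, where $y'=y-2\cdot\mathbf 1_O(\{y\})$. It is bounded below when $y-(1-\eta)x$ is bounded, which gives Assumption 2.3.

Let $U_0$ have all its digits equal to $1$, and take $\theta_0=\eta U_0$. Along a word $w=(i_1,\dots,i_t)$, the fractional part of $\theta_t/\eta$ is $U_t=\Lambda_{i_t}\circ\dots\circ\Lambda_{i_1}(U_0)$. Its working digits are independent, and those in block $l$ equal $q_l-1$ with probability $p_w(\mu_l)$.

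If $p_w(\mu)\ne1/q$ for some balanced $\mu$, the law of large numbers along the blocks that use $\mu$ gives $U_t\in O$ almost surely. Write $\xi_t=\xi(\theta_{t-1},Z_{i_t})$. Lemma A.4 and (A.10) show that
$$-\xi_t\ge\gamma_{i_t}+1\quad\text{almost surely, whenever }(0,t]\text{ has no singleton.}\tag{A.11}$$

**Step 3: each step uses a true derivative.** Fix $w$, and put $y=U_{t-1}$ and $\Lambda=\Lambda_{i_t}$. It suffices to show that $\theta_{t-1}$ is almost surely a Lebesgue point of $\xi(\cdot,Z_{i_t})$.

A *cylinder* is an interval on which the first $j$ positions are fixed, and we write $\ell_j$ for its length. The point $y$ is interior to all its cylinders, so $\Lambda$ is continuous at $y$. The variables $U_s$ are independent of the $\gamma_i$, and $\theta_{t-1}/\eta\in y+\mathbb Z$, so almost surely $v-U_t\notin\mathbb Z$. Hence only the term $\mathbf 1_O\circ\Lambda$ needs attention. If $U_t\in O$, this term is constant near $y$.

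Suppose instead that $U_t\notin O$ has positive probability. By Step 2, $p_w(\mu_l)=1/q_l$ for all $l$. Then $\mathbb P(U_t\in O^*_l)=|O^*_l|$, so almost surely $U_t\notin O_l^*$ for all large $l$.

Work on the event $U_t\notin O$, and take a cylinder of $y$ that ends in such a block $l$. If $y'$ lies in this cylinder and $\Lambda(y')\in O$, then $\Lambda(y')\in\bigcup_{l'\ge l}O^*_{l'}$, through a run of positions that the cylinder leaves free. The fraction of such $y'$ in the cylinder is therefore at most
$$b_l=\Big|\Lambda^{-1}\Big(\bigcup_{l'\ge l}O^*_{l'}\Big)\Big|.$$
Since $\mathbb Eb_l=|\bigcup_{l'\ge l}O^*_{l'}|$, (A.9) implies that almost surely $C^lb_l\to0$ for every $C$.

For large $j$, the spacer of $y$ at position $j+1$ is not extreme. So, for $\ell_{j+2}\le\delta<\ell_{j+1}$, the interval $[y-\delta,y+\delta]$ lies in the $j$-th cylinder of $y$. If that cylinder ends in block $l$, then $\ell_j/\delta\le C^l$. Thus $\Lambda^{-1}(O)$ has density zero at $y$, as required.

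**Step 4: the bias.** Take $\phi(\theta)=\theta$, so that $S_N=N\bar\theta_N$. Summing the recursion gives
$$S_N-S_u=\frac{\theta_u-\theta_N}\eta-\sum_{t=u+1}^N\xi_t.\tag{A.12}$$
The first term is $O_P(1)$ by (A.1). In each case below, a variance computation gives $\sum_{u<t\le N}\gamma_{i_t}=O_P((N-u)/\sqrt n)$.

For (a), take $u=2n$. Theorem 2.1 gives $S_u=O_P(\sqrt n)$, and (A.11) applies at every later step. This proves (a).

For (b), let $\mathcal T$ be the first time at which every index has been read at least twice, and put $t_n=n\log n+n\log\log n$. By [ER61],
$$\mathbb P(\mathcal T\le t_n+xn)\to\exp(-e^{-x})\quad\text{for every }x\in\mathbb R.$$

Suppose that $N\ge n$ and $Ne^{-N/n}=O(1)$. Then $N\ge t_n-O(n)$, so we can fix $x$ such that $u=\lfloor t_n+xn\rfloor\le N-4n$. The event $u<\mathcal T\le u+n$ has a positive limiting probability.

The index $i_{\mathcal T}$ is read exactly once before $\mathcal T$. By exchangeability, the time of this read is uniform on $\{1,\dots,\mathcal T-1\}$, given $\mathcal T$. So, with probability bounded below, $u<\mathcal T\le u+n$ and this time lies in $(a,b]$, where $a=\lfloor u/4\rfloor$ and $b=\lfloor u/2\rfloor$.

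For such words, apply Lemma A.1(i) on $(0,u]$ with $r=1$. For other words, put $Z'=Z$. Since $\varepsilon_1<1$, there is an event of probability at least $c$ on which $\mathcal T\le u+n$ and the two runs agree on $[b,u]$. The expansions (A.5) use only runs of length at most $\frac45n\log n$, so they hold with $u$ in place of $N$. On our event, they give $S_u=O_P(\sqrt n\log n)$.

Now use (A.10) on $(u,u+n]$ and (A.11) afterwards. By (A.12), on the same event,
$$S_N\ge N-u-2n-o_P(N-u)\ge\big(\tfrac12-o_P(1)\big)(N-u).$$
Hence, for large $n$ and with probability at least $c/2$,
$$\bar\theta_N\ge\frac{N-u}{4N}\ge\frac n{u+4n}\ge\frac1{2\log n}.$$

Finally, suppose that $N\ge(1+\epsilon)n\log n$, and take $u=\lfloor n\log n\rfloor$. Then $ue^{-u/n}\to\infty$, so $S_u=o_P(N)$ by Theorem 2.1. Also, $\mathcal T-u=o_P(N)$. Now (A.10)–(A.12) give $\bar\theta_N\ge1-u/N-o_P(1)\ge\epsilon/(1+\epsilon)-o_P(1)$. ∎
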